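\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\te}{\theta}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tb}{\bar\theta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lsum}{{\textstyle\sum'}}
\newcommand{\one}{\mathbf{1}}

\title{Reward-Biased Estimation Attains the Exact Trade-off Between Regret and Robustness in Adaptive Control of Linear Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive LQ control of an unknown system whose dynamics may be corrupted by an adversary that watches the inputs. Say that a controller has sensitivity $g$ if its regret over $T$ steps is at most $o(T)$ plus $g$ times the energy of the corruption. We determine the least regret that is compatible with a given large sensitivity, including the instance-dependent constant. On an uncorrupted plant $\te$, every such controller has regret at least $(\kappa(\te)-o(1))T/g$, where $\kappa(\te)$ is the value of a convex program of Lai--Robbins type. A softened form of the Reward-Biased Maximum Likelihood Estimate (RBMLE), with bias factor $T/g$, attains this bound at every interior plant with an invertible state matrix, for $g$ up to $\sqrt T$ divided by logarithms. It needs no stabilizing controller and no bound on the corruption, and it never solves the program. Thus the bias factor of RBMLE is exactly the exchange rate between regret and robustness. We also obtain in closed form the sharp constant of the local minimax regret under a corruption budget.
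\end{abstract}

\section{Introduction}

Let the state $x_t\in\mathbb R^n$ of a plant with input $u_t\in\mathbb R^m$ evolve as
\begin{equation}\label{plant}
x_{t+1}=A^\star x_t+B^\star u_t+d_t+w_{t+1},\qquad x_0=0 .
\end{equation}
The parameter $\ts=[A^\star\ B^\star]$ is unknown and $w_t$ is white noise. The \emph{corruption} $d_t$ collects whatever the linear model leaves out, such as neglected dynamics, nonlinearities or an attack. It may depend on the whole past, including $u_t$. The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, and $J(\te)$ is the optimal average cost of the uncorrupted model $\te$. The regret and the corruption energy are
\[
\cR(T)=\E\sum_{t<T}c_t-TJ(\ts),\qquad D(T)=\E\sum_{t<T}\|d_t\|^2 .
\]

When $d\equiv0$, many algorithms have regret $\tilde O(\sqrt T)$. One is the Augmented RBMLE-UCB algorithm of Mete, Singh and Kumar \cite{msk}, who end their paper by calling for a new look at the robustness of such learning controllers. Robustness and regret pull in opposite directions. A controller with little regret experiments little, so little energy suffices to falsify its experiments. We ask for the exact terms of this conflict.

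Consider a sequence of pairs $(T,g)$, with one controller for each. We say that the controllers have \emph{sensitivity} $g$ on a set $\cS$ of models if
\begin{equation}\label{sens}
\cR(T)\le o(T)+g\,D(T)\qquad\text{for every }\ts\in\cS,\text{ uniformly over corruptions.}
\end{equation}
In control terms, $\sqrt g$ bounds the $\ell_2$-gain from the corruption to the cost.

\subsection{The Contributions}
\begin{enumerate}
\item We prove that sensitivity $g$ forces regret at least $(\kappa(\te)-o(1))T/g$ on every uncorrupted plant $\te$, when $1\ll g\ll T$ (Theorem~\ref{thm:lower}). The constant $\kappa(\te)$, defined in \eqref{kappa}, is the cost of the cheapest excitation under which $\te$ minimizes the RBMLE criterion among models with the same closed loop.

\item We give a reward-biased controller that attains this constant (Theorem~\ref{thm:upper}). At every interior $\ts$ with $A^\star$ invertible, and for all horizons and corruptions at once, it satisfies
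\[
\cR(T)\le\big(\kappa(\ts)+h(\ts)+o(1)\big)\frac Tg+(1+o(1))\,gD(T)+\tilde O(g)\qquad (g\to\infty).
\]
Here $h$ is explicit and $\kappa+h$ is the best possible coefficient. Without corruption the regret is $(\kappa(\ts)+o(1))T/g$, provided $g^2\log^{11}g=o(T)$. In this range the optimal trade-off is therefore
\[
(\text{uncorrupted regret})\times(\text{sensitivity})\sim\kappa(\ts)\,T .
\]

\item We show that the local minimax regret under a budget $D(T)\le\bar D$ is asymptotic to
\[
2\sqrt{(\tr G+m\|G\|)\,T\bar D}
\]
for $\log^{11}T\ll\bar D\ll T$, where $G$ is an explicit matrix (Theorem~\ref{thm:minimax}).
\end{enumerate}

\subsection{Previous Works}
RBMLE is due to Kumar and Becker \cite{kb}. Its long-run optimality for LQ systems is shown in \cite{ck}. For uncorrupted plants, regret $\tilde O(\sqrt T)$ was obtained in \cite{as} by optimism and in \cite{msk} by reward bias, with lower bounds in \cite{sf,zs}. Finer results include exact asymptotics for one algorithm \cite{wj}, local minimax rates for structured classes \cite{liu}, and a sharp constant in a scalar observation model \cite{probe}. Models with a common closed loop drive the arguments of \cite{pol,sf,zs}, and they drive our lower bounds too.

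The fragility of adaptive controllers was exposed in \cite{rohrs}. Praly, Lin and Kumar \cite{plk} combined long-run optimality with robust stability for minimum variance control. Finite $\ell_2$-gain for unknown plants is studied in \cite{cp,cghm,r21,r25}, without regret guarantees relative to $J(\ts)$, and \cite{r23} relates robustness to the level of excitation. Lee, Rantzer and Matni \cite{lrm} bound the regret when a linear plant is fitted in a misspecified basis. The regret bounds of nonstochastic control for unknown systems \cite{hks,ssh} concern bounded disturbances that do not react to the probing signal. For bandits, corruption was studied in \cite{lmp}, and it is known that corruption comparable to the uncorrupted regret can force linear regret \cite{blks,hzzg}. We know of no earlier determination of the trade-off for LQ control, even up to constant factors.

We borrow several ideas. The program defining $\kappa$ is modelled on those of Lai and Robbins \cite{lr} and Graves and Lai \cite{gl}. Tempered posteriors tilted by the optimal value come from feel-good Thompson sampling \cite{zhang}. Offsetting regret against the prediction error of such a posterior is the method of \cite{fgqrs}, and is close in spirit to Blackwell's approachability \cite{bl}. Our recovery mode is a switching scheme in the style of \cite{cp}.

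\subsection{The RBMLE Approach}
Write $z_t=(x_t;u_t)$ and $\te=[A\ B]$, and let $K=K(\te)$ be the optimal gain. Under $u=Kx$, the model $\te$ cannot be distinguished from any of the models
\begin{equation}\label{family}
\te_\Delta=[A-\Delta K\ \ \ B+\Delta],\qquad\Delta\in\mathbb R^{n\times m}.
\end{equation}
The gain $K$ costs $J(\te)$ on each of them, so $J(\te_\Delta)\le J(\te)$. A controller that has settled on $\te$ may thus be overlooking a cheaper truth. RBMLE guards against this by minimizing
\begin{equation}\label{crit}
V_t(\te)+\alpha J(\te),\qquad V_t(\te)=\sum_{s<t}\|x_{s+1}-\te z_s\|^2 .
\end{equation}
In \cite{msk} the bias factor $\alpha$ is proportional to $\sqrt T$, and $1/\alpha$ is read as a penalty that stands in for a confidence constraint.

\section{The Soft RBMLE Method}

This section is informal. Our starting point is a different reading of $\alpha$. Any trajectory can be attributed to any model $\te$, by calling the unexplained part of the dynamics a corruption. The energy of that corruption is $\E V_T(\te)-nT$. The controller cannot tell which attribution is correct, so \eqref{sens} must hold for all of them:
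\[
\E\sum_{t<T}c_t\ \le\ g\Big[\E V_T(\te)+\frac Tg J(\te)-nT\Big]+o(T)\qquad\text{for all }\te\in\cS .
\]
Up to a constant, the bracket is the expected RBMLE criterion with $\alpha=T/g$. Its minimizer is the model whose guarantee is closest to being violated.

An adversary can make the minimizer jump, so we use a Gibbs distribution $\mu$ for the criterion and apply the optimal gain of its mean $\tb$. Let $\Omega$ be the covariance of $B$ under $\mu$. A probe $\xi$ added to the input costs $\xi^\top\Psi\xi$, for a matrix $\Psi$ defined below. However the adversary responds, the probe contributes $\xi^\top\Omega\xi$ to the $\mu$-average of $V$, which is worth $g\,\xi^\top\Omega\xi$. We probe when this is profitable. Otherwise $\Omega$ is at most about $\Psi/g$, and weak duality bounds the loss $J(\tb)-\int J\,d\mu$ by about $\kappa/g$.

\section{Problem Formulation}

We write $\|x\|_M^2=x^\top Mx$. For matrices, $\|\cdot\|$ is the operator norm, and distances between models are in the Frobenius norm $\|\cdot\|_F$.

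\begin{assumption}
The matrices $Q,R$ are known and positive definite. The parameter $\ts$ lies in a known compact set $\cS$ of stabilizable pairs.
\end{assumption}

\begin{assumption}
At time $t$ the controller chooses $u_t$ from its observations and its own randomization. Then $d_t$ is chosen with knowledge of $\ts$, of the algorithm, and of everything that has happened so far. Let $\mathcal F_t$ be the history through $d_t$. The vectors $w_{t+1}$ are identically distributed and independent of $\mathcal F_t$, with mean zero, covariance $I$, and $\E e^{\langle v,w\rangle}\le e^{L_w^2\|v\|^2/2}$ for all $v$.
\end{assumption}

No bound is placed on $d_t$. The set $\cS$ need not be convex or have a common stabilizing gain.

\subsection{Controller Design for a Known LQ System}
For stabilizable $\te$, let $P\succeq Q$ be the stabilizing solution of the Riccati equation, and put
\begin{gather*}
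\Psi=R+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA,\qquad L=A+BK,\qquad J=\tr P,\\
\Sigma=\sum_{k\ge0}L^k(L^k)^\top,\qquad G=PL\Sigma L^\top P,\qquad h=\tr G .
\end{gather*}
Let $H\succeq0$ solve $H=L^\top HL+L^\top P^2L$, so that $\tr H=h$. All of these are smooth functions on the open set of stabilizable pairs. We use the standard identities
\begin{gather}
\|x\|_Q^2+\|u\|_R^2+\|\te z\|_P^2-\|x\|_P^2=\|u-Kx\|_\Psi^2,\label{square}\\
RK+B^\top PL=0,\qquad A=(I+BR^{-1}B^\top P)L.\label{stat}
\end{gather}
By \eqref{stat}, $G\neq0$ if $A\ne0$, and $L$ is invertible if $A$ is. We describe a second model $\te'=[A'\ B']$ by its \emph{coordinates relative to} $\te$:
\[
\Delta=B'-B,\qquad F=A'-A+\Delta K(\te).
\]
Thus $(\te'-\te)z=Fx+\Delta(u-Kx)$, and $F=0$ gives the family \eqref{family}.

\begin{lemma}\label{lem:exp}
As $r=\|\te'-\te\|_F\to0$,
\[
J(\te')=J(\te)+2\tr(F^\top PL\Sigma)-\tr(\Psi^{-1}\Delta^\top G\Delta)+O(r\|F\|+r^3).
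\]
\end{lemma}
\begin{proof}
Apply a gain $K+N$ with $N=O(r)$ to $\te'$. The next state is $\te z+(F+\Delta N)x+w$. Taking stationary expectations in \eqref{square} shows that the average cost is
\[
J+\E\|Nx\|_\Psi^2+2\E\langle P(L+BN)x,(F+\Delta N)x\rangle+\E\|(F+\Delta N)x\|_P^2 .
\]
The stationary covariance is $\Sigma+O(r)$, so this equals
\[
J+2\tr(F^\top PL\Sigma)+\tr\big((N^\top\Psi N+2N^\top\Delta^\top PL)\Sigma\big)+O(r\|F\|+r^3).
\]
The quadratic in $N$ is least at $N=-\Psi^{-1}\Delta^\top PL$, where it equals $-\tr(\Psi^{-1}\Delta^\top G\Delta)$. Both this $N$ and the true minimizer $K(\te')-K$ are $O(r)$.
\end{proof}

\subsection{Construction of the Trade-off Constant}
For $\te\in\cS$ define
\begin{equation}\label{kappa}
\kappa(\te)=\min\Big\{\tr(\Psi\Lambda):\ \Lambda\succeq0,\ \ \tr(\Delta\Lambda\Delta^\top)\ge J(\te)-J(\te_\Delta)\ \text{ whenever }\te_\Delta\in\cS\Big\}.
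\end{equation}
Excitation of total covariance $\alpha\Lambda$ costs $\alpha\tr(\Psi\Lambda)$. The constraints say that it keeps every $\te_\Delta$ from beating $\te$ in the expected criterion \eqref{crit}.

\begin{lemma}\label{lem:kappa}
The minimum is finite and attained. If $\te$ is interior to $\cS$, then $\kappa(\te)\ge m\|G\|$. If $\cS$ is a ball around $\te$ whose radius tends to zero, then $\kappa(\te)\to m\|G\|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exp} and $J\ge0$, a large multiple of $I$ is feasible. The feasible set is closed and $\Psi\succ0$, so the minimum is attained. Let $e$ be a top unit eigenvector of $G$. At an interior point, taking $\Delta=\epsilon ev^\top$ and $\epsilon\to0$ gives $v^\top\Lambda v\ge\|G\|\,v^\top\Psi^{-1}v$ for all $v$. Hence $\tr(\Psi\Lambda)\ge m\|G\|$. Conversely, for any $\eta>0$, Lemma~\ref{lem:exp} shows that $(\|G\|+\eta)\Psi^{-1}$ is feasible on a small enough ball.
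\end{proof}

\section{The Soft RBMLE Algorithm}

The algorithm has a learning mode, and a recovery mode that takes over when the state is very large. It uses three ingredients.

\emph{An extension of the design.} Fix $r_0>0$ such that the closed $r_0$-neighborhood $\cS^+$ of $\cS$ consists of stabilizable pairs. Fix a smooth cutoff with values in $[0,1]$ that equals $1$ on $\cS^+$ and has compact support among the stabilizable pairs. From now on $K,P,H,J,h$ are multiplied by this cutoff, and $\Psi=R+B^\top PB$. They are then smooth everywhere and unchanged on $\cS^+$.

\emph{A finite list of gains.} By compactness there are gains $K^{(0)},\dots,K^{(k_0-1)}$ and $C_0\ge1$ with the following property. For each $\te\in\cS$, all trajectories of $x_{s+1}=(A+BK^{(i)})x_s+e_s$ satisfy
\begin{equation}\label{list}
\sum_{s=0}^k\|x_s\|^2\le C_0\Big(\|x_0\|^2+\sum_{s<k}\|e_s\|^2\Big)
\end{equation}
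for every $i$ when $k=1$, and for every $k$ when $i$ is a suitable index $i(\te)$. Put $\omega=4C_0^2$.

\emph{A Gibbs distribution.} Given $g$, put $b=\log g$ and $\gamma=b^{-10}$. Let $\Theta_g\subset\cS$ be a $g^{-2}$-net of $\cS$ with $\log|\Theta_g|=O(b)$. On $\Theta_g$ define
\begin{equation}\label{gibbs}
\mu_t(\te)\propto\exp\Big(-\gamma\sum_{\text{learning steps }s<t}\big[\|x_{s+1}-\te z_s\|^2+J(\te)/g\big]\Big).
\end{equation}
The sum is the criterion \eqref{crit}, with a bias that grows by $1/g$ per step. We write $\mu_t(\cdot)$ also for averages. Let $\tb_t=[\bar A_t\ \bar B_t]$ be the mean of $\mu_t$, let $K_t=K(\tb_t)$ and $\Psi_t=\Psi(\tb_t)$, and put
\[
\Omega_t=\mu_t\big((B-\bar B_t)^\top(B-\bar B_t)\big),\qquad
\lambda_t=\max\{\xi^\top\Omega_t\xi:\ \xi^\top\Psi_t\xi=1\}.
\]
Let $\xi_t$ be a maximizer.

\begin{algorithm}[h]
\caption{Soft RBMLE with parameter $g$}\label{alg}
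\begin{algorithmic}
\STATE \textbf{Initialize:} learning mode.
\FOR{$t=0,1,\dots$}
\STATE If in learning mode and $\|x_t\|>b^2$, enter recovery mode and set $\tau=t$.
\STATE If in recovery mode and $\|x_t\|\le b$, enter learning mode.
\IF{in learning mode}
\STATE Set $\nu_t=\pm\xi_t$, with a fresh fair sign, if $g\lambda_t>1+1/b$. Otherwise set $\nu_t=0$.
\STATE Apply $u_t=K_tx_t+\nu_t$.
\ELSE
\STATE Apply $u_t=K^{(i)}x_t$, where $i=\big\lfloor\log_\omega\sum_{s=\tau}^t\|x_s\|^2\big\rfloor \bmod k_0$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call $\te$ \emph{regular} if it is interior to $\cS$ and $A$ is invertible. Invertibility holds for every sampled continuous-time plant.

\begin{theorem}\label{thm:upper}
There are constants $C,g_0$, depending only on $\cS,Q,R,L_w$, such that Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] For every $g\ge g_0$, every $\ts\in\cS$, every $T$ and every corruption,
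\[
\cR(T)\le C\,\frac Tg+(g+C\log^4g)\,D(T)+Cg\log^{11}g .
\]
\item[(ii)] Let $\te$ be regular and $\eta>0$. There is a neighborhood of $\te$ such that, for all large $g$, every $\ts$ in that neighborhood, every $T$ and every corruption,
\[
\cR(T)\le\big(\kappa(\te)+h(\te)+\eta\big)\frac Tg+(g+C\log^4g)\,D(T)+Cg\log^{11}g .
\]
\item[(iii)] Let $\ts$ be regular and $d\equiv0$. If $g\to\infty$ and $g^2\log^{11}g=o(T)$, then
\[
\cR(T)=(\kappa(\ts)+o(1))\,T/g .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper} for (i) and (ii), and Appendix~\ref{app:nominal} for (iii).
\end{proof}

\begin{remark}
The choice $g=\sqrt T$ corresponds to the bias of \cite{msk}, and (i) then gives uncorrupted regret $\tilde O(\sqrt T)$. A fixed $g$ gives robustness over an infinite horizon. Suppose that unmodelled dynamics satisfy $\sum_{t<T}\|d_t\|^2\le\epsilon^2\sum_{t<T}c_t+\mathrm{const}$ for all $T$, with $2g\epsilon^2<1$. Then $D(T)<\infty$ by induction, and for large $g$ part (i) bounds the long-run expected average cost by $(J(\ts)+C/g)/(1-2g\epsilon^2)$.
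\end{remark}

\section{Limits of Performance}

The constants in parts (ii) and (iii) cannot be improved by any controller, even a randomized one that knows $T$.

\begin{theorem}\label{thm:lower}
Let $g\to\infty$ and $T/g\to\infty$, and consider any controllers with sensitivity $g$ on $\cS$.
\begin{enumerate}
\item[(i)] On every uncorrupted plant $\te\in\cS$, the regret is at least $(\kappa(\te)-o(1))T/g$.
\item[(ii)] Let $\te$ be interior to $\cS$. If $\cR(T)\le\rho T/g+gD(T)$ for all plants in a fixed neighborhood of $\te$ and all corruptions, then $\rho\ge\kappa(\te)+h(\te)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

When a budget for the corruption is given, $g$ can be tuned to it. Let $\cS_r$ be the closed ball of radius $r$ around a stabilizable $\te$. Let $\cR_r^\star(T,\bar D)$ be the infimum over controllers of the supremum of $\cR(T)$ over $\ts\in\cS_r$ and over corruptions with $D(T)\le\bar D$.

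\begin{theorem}\label{thm:minimax}
Let $A\ne0$, and let $\bar D=\bar D_T$ satisfy $\bar D/\log^{11}T\to\infty$ and $\bar D/T\to0$. Then
\[
\lim_{r\to0}\liminf_{T\to\infty}\frac{\cR_r^\star(T,\bar D)}{\sqrt{T\bar D}}
=\lim_{r\to0}\limsup_{T\to\infty}\frac{\cR_r^\star(T,\bar D)}{\sqrt{T\bar D}}
=2\sqrt{\tr G+m\|G\|}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:minimax}.
\end{proof}

A controller that knows the plant achieves the constant $2\sqrt{\tr G}$, by Lemma~\ref{lem:master} with $\cS=\{\te\}$. The extra term $m\|G\|$ is due to adaptation, and it persists however small the initial uncertainty is.

\section{Concluding Remarks}

The RBMLE criterion with bias $\alpha$ encodes the requirement that a unit of corruption energy cost at most $T/\alpha$. Meeting that requirement costs regret $\kappa(\te)\alpha$ to first order, and a controller driven by the criterion pays exactly this amount. The constant depends on the noise only through its covariance.

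Some questions remain. Our bounds are in expectation. For singular $A$, and on the boundary of $\cS$, we have only the upper bound of Theorem~\ref{thm:upper}(i). We do not determine the exact trade-off at a fixed $g$, or at $g$ of order $\sqrt T$, where statistical error is as important as corruption. Finally, $\Theta_g$ has size exponential in $n(n+m)$. It would be useful to know whether the hard minimizer of \eqref{crit}, or an efficient approximation of $\mu_t$, attains the same constant.

\appendix
\section{Regret Analysis}

Fix $T$ and assume $D:=D(T)<\infty$. Since $\|u_t\|\le C(1+\|x_t\|)$, the states $x_0,\dots,x_T$ are square integrable. Constants $C$ depend only on $\cS,Q,R,L_w$ and may change from line to line. We take $g$ large. In particular, by sub-Gaussianity,
\begin{equation}\label{tail}
\E\big[(1+\|w\|^2)\one\{\|w\|>b\}\big]\le g^{-2}.
\end{equation}
The symbol $\lsum$ denotes a sum over the learning steps $t<T$. At these steps $\|z_t\|\le Cb^2$.

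With $F$ the coordinate of $\te$ relative to $\tb_t$, put
\[
y_t=\ts z_t+d_t,\quad \bar d_t=y_t-\tb_tz_t,\quad M_t=\mu_t(F^\top F),\quad \sigma_t^2=\mu_t(\|\te-\tb_t\|_F^2).
\]
Note that $\operatorname{dist}(\tb_t,\cS)\le\sigma_t$. Set $\ell_t=0$ at recovery steps, and at learning steps set
\[
\ell_t=\|\bar d_t\|^2+\|x_t\|_{M_t}^2+\|\nu_t\|_{\Omega_t}^2 .
\]
The bias--variance decomposition of $\mu_t(\|y_t-\te z_t\|^2)$ gives $\ell_t$ plus a cross term between $x_t$ and $\nu_t$. That term has mean zero, because the sign of $\nu_t$ is fresh. Hence
\begin{equation}\label{Ldef}
\cL:=\E\lsum\ell_t=\E\lsum\mu_t(\|y_t-\te z_t\|^2).
\end{equation}
Lower-order terms will be measured by $\cE=\cL+D+1+Tg^{-2}$.

\begin{lemma}[Estimation]\label{lem:est}
\[
\E\lsum\big(\mu_t(J)-J(\ts)\big)+(1-Cb^{-2})\,g\cL\le(g+1)D+Cgb^{11}+\frac{CT}{gb}.
\]
\end{lemma}
\begin{proof}
Let $a_t(\te)=\|y_t-\te z_t\|^2$. Let $Z_t$ be the average over $\Theta_g$ of the exponential in \eqref{gibbs}, with $\|w_{s+1}\|^2$ subtracted inside each bracket. This subtraction does not affect $\mu_t$, and $Z_0=1$. We have
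\[
\|x_{t+1}-\te z_t\|^2-\|w_{t+1}\|^2=a_t(\te)+2\langle w_{t+1},y_t-\te z_t\rangle .
\]
At a learning step, Jensen's inequality and sub-Gaussianity therefore give
\[
\E[-\log(Z_{t+1}/Z_t)\mid\mathcal F_t]\ge-\log\mu_t(e^{-\gamma X}),\qquad X=(1-2L_w^2\gamma)a_t+J/g\ge0 .
\]
We claim that
\begin{equation}\label{mix}
-\gamma^{-1}\log\mu_t(e^{-\gamma X})\ge(1-Cb^{-2})\mu_t(a_t)+\mu_t(J)/g-C\gamma g^{-2}.
\end{equation}
Suppose first that $\|y_t\|\le b^4$, so that $a_t\le Cb^8$. The left side is at least $\mu_t(X)-\frac\gamma2\mu_t(X^2)$, and $X^2\le Cb^8a_t+Cg^{-2}$. Since $\gamma b^8=b^{-2}$, \eqref{mix} follows. If $\|y_t\|>b^4$, then $a_t=(1+O(b^{-2}))\|y_t\|^2$ uniformly on $\Theta_g$. The left side is at least $\min X\ge(1-Cb^{-2})\mu_t(a_t)$, and $\mu_t(J)/g\le b^{-2}\mu_t(a_t)$. So \eqref{mix} holds again.

Now choose $\te^\circ\in\Theta_g$ within $g^{-2}$ of $\ts$. Keeping only its term in $Z_T$ gives
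\[
\E[-\log Z_T]\le\log|\Theta_g|+\gamma\,\E\lsum\big(a_t(\te^\circ)+J(\te^\circ)/g\big).
\]
Here $g\,a_t(\te^\circ)\le(g+1)\|d_t\|^2+Cb^4g^{-2}$ and $J(\te^\circ)\le J(\ts)+Cg^{-2}$. Compare the two bounds on $\E[-\log Z_T]$, multiply by $g/\gamma$, and use \eqref{Ldef}.
\end{proof}

At a learning step $t<T-1$ define
\[
\beta_t=\ell_t+\E\big[\ell_{t+1}+\one\{t+1\text{ is a recovery step}\}\mid\mathcal F_t\big],
\]
and put $\beta_{T-1}=\ell_{T-1}+1$.

\begin{lemma}[Spread of $\mu_t$]\label{lem:spread}
If $t$ and $t+1$ are learning steps, then
\begin{equation}\label{slow}
\mu_{t+1}\ge\mu_t/2,\qquad\|\tb_{t+1}-\tb_t\|\le Cb^{-6}\sigma_t^2 .
\end{equation}
At every learning step $t<T$,
\begin{equation}\label{spread}
\lambda_t\le\frac{1+1/b}g+\beta_t,\qquad\sigma_t^2\le C\Big(\beta_t+\frac1g\Big),\qquad\tr M_t\le C\Big(\beta_t+\frac1{gb}\Big).
\end{equation}
\end{lemma}
\begin{proof}
If both steps are learning steps, then $\|x_{t+1}\|\le b^2$. So $\mu_{t+1}\propto e^\phi\mu_t$, where $\phi$ is $Cb^{-6}$-Lipschitz on the convex hull of $\cS$ and is normalized by $\phi(\tb_t)=0$. This gives the first part of \eqref{slow}. The second follows from
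\[
\tb_{t+1}-\tb_t=\mu_t\big((\te-\tb_t)(e^\phi-1)\big)/\mu_t(e^\phi).
\]

The bound on $\lambda_t$ is the probing rule, since $\|\nu_t\|_{\Omega_t}^2=\lambda_t$ when $\nu_t\ne0$. For the other bounds we use that, for every $y$ and every $M\succeq0$ in a bounded set,
\begin{equation}\label{ball}
\tr M\le C\,\E\min\{1,\|y+w\|_M^2\}.
\end{equation}
Indeed, let $e$ be a top unit eigenvector of $M$ and $Y=e^\top(y+w)$. Then $\E Y^2\ge1$ and $\E Y^4\le C(\E Y^2)^2$, so $\mathbb P(Y^2\ge\frac12)\ge1/C$ by the Paley--Zygmund inequality.

The form $\|x\|_{M_t}^2$ is the total variance of $(A+BK_t)x$ under $\mu_t$. If $t+1$ is a learning step, then by \eqref{slow} variances under $\mu_t$ are at most twice those under $\mu_{t+1}$, and $\|(K_{t+1}-K_t)x_{t+1}\|\le Cb^{-4}$. Hence
\[
\|x_{t+1}\|_{M_t}^2\le4\|x_{t+1}\|_{M_{t+1}}^2+Cb^{-8}\sigma_t^2\le4\ell_{t+1}+Cb^{-8}\sigma_t^2 .
\]
Thus \eqref{ball} gives $\tr M_t\le C(\beta_t+b^{-8}\sigma_t^2)$, a bound that is trivial for $t=T-1$. Also $\sigma_t^2\le C(\tr M_t+\tr\Omega_t)\le C(\tr M_t+\lambda_t)$. For large $g$ these inequalities imply \eqref{spread}.
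\end{proof}

\begin{lemma}[Recovery]\label{lem:rec}
Let $\mathcal N$ be the expected number of recovery phases that begin by time $T$. Let $\mathcal X$ be the expected sum of $\|x_t\|^2$ over recovery steps $t\le T$. Then
\[
\mathcal N\le C\cE,\qquad\E\lsum\beta_t\le C\cE,\qquad\mathcal X\le Cb^4\cE .
\]
\end{lemma}
\begin{proof}
Call a learning step \emph{calm} if $\|\bar d_t\|\le1$, $\|w_{t+1}\|\le b$ and $\sigma_t\le r_0$. At a calm step $\tb_t\in\cS^+$. With $P_t=P(\tb_t)\succeq Q$, identity \eqref{square} then gives
\[
\|x_{t+1}\|_{P_t}\le(1-1/C)\|x_t\|_{P_t}+Cb .
\]
Between consecutive learning steps, $P_t$ changes by $O(b^{-6})$. A learning phase starts with $\|x\|\le b$. By induction, the state has norm at most $C_1b<b^2$ up to and including the first step of the phase that is not calm. So every learning phase that ends contains a step of one of three kinds:
\[
\|\bar d_t\|>1;\qquad\|w_{t+1}\|>b;\qquad\sigma_t>r_0,\ \|\bar d_t\|\le1,\ \|x_t\|\le C_1b .
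\]
The expected numbers of the first two kinds are at most $\cL$ and $Tg^{-2}$. At a step of the third kind $\|y_t\|\le Cb$, so by \eqref{tail} recovery follows with conditional probability at most $g^{-2}$. If $t<T-1$, then \eqref{spread} forces $\ell_t+\E[\ell_{t+1}\mid\mathcal F_t]\ge1/C$. The expected number of such steps is therefore at most $C\cL+1$. This proves the first bound. The second follows from $\E\lsum\beta_t\le2\cL+\mathcal N+1$.

Now let $t$ belong to a recovery phase that began at $\tau$. Put
\[
W_s=\sum_{k=\tau}^s\|x_k\|^2,\qquad Y=\|x_\tau\|^2+\sum_{k=\tau}^{t-1}\|d_k+w_{k+1}\|^2 .
\]
We claim that $W_t<\omega^{k_0+1}Y$. Otherwise there is an integer $j\equiv i(\ts)\pmod{k_0}$ with $W_\tau\le Y<\omega^j$ and $\omega^{j+1}\le W_t$. Let $s$ and $s'$ be the first times at which $W$ reaches $\omega^j$ and $\omega^{j+1}$. The one-step case of \eqref{list} gives $W_s\le2C_0\omega^j$, so $s<s'$. The gain with index $i(\ts)$ is used throughout $[s,s')$. Hence \eqref{list} gives
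\[
W_{s'}\le C_0(W_s+Y)\le3C_0^2\omega^j<\omega^{j+1},
\]
a contradiction.

Since $\tau-1$ is a learning step, $\|x_\tau\|^2\le C(b^4+\|d_{\tau-1}\|^2+\|w_\tau\|^2\one\{\|w_\tau\|>b\})$. Recovery steps have $\|x_k\|>b$, so the expected sum of $\|w_{k+1}\|^2$ over them is at most $n\mathcal X/b^2$. Summing the claim over phases gives
\[
\mathcal X\le C(b^4\mathcal N+D+Tg^{-2}+\mathcal X/b^2).
\]
The last term is absorbed for large $g$.
\end{proof}

\begin{lemma}[Regret decomposition]\label{lem:master}
We have
\[
\cR(T)\le\cG+(g+Cb^4)D+Cgb^{11}+\frac{CT}{gb},
\]
where
\[
\cG=\E\lsum\Big[J(\tb_t)-\mu_t(J)+\frac{h(\tb_t)}g\Big]-\frac g{4b}\cL .
\]
\end{lemma}
\begin{proof}
Put $g_1=(1-1/b)g$ and $\Phi_t=P(\tb_t)+H(\tb_t)/g_1\succeq0$. Since $x_0=0$, telescoping gives
\[
\E\sum_{t<T}c_t\le\E\sum_{t<T}\delta_t+\E\sum_{t<T}x_{t+1}^\top(\Phi_{t+1}-\Phi_t)x_{t+1},
\]
where $\delta_t=c_t+\|y_t\|_{\Phi_t}^2-\|x_t\|_{\Phi_t}^2+\tr\Phi_t$.

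The terms of the last sum vanish at recovery steps. By \eqref{slow} they are at most $Cb^{-2}\sigma_t^2$ when $t$ and $t+1$ are learning steps. They are at most $C\|x_{t+1}\|^2$ when a recovery phase begins at $t+1$. At recovery steps, $\delta_t\le C(\|x_t\|^2+\|d_t\|^2)$. At learning steps with $\sigma_t>r_0$, \eqref{spread} gives $\beta_t\ge1/C$, so $\delta_t\le C(b^4+\|\bar d_t\|^2)\le Cb^4\beta_t$. By Lemmas~\ref{lem:spread} and~\ref{lem:rec}, all these contributions total at most $C(b^4\cE+T/(gb))$.

It remains to treat learning steps with $\sigma_t\le r_0$. Drop the index $t$ and evaluate all matrices at $\tb\in\cS^+$, so that $y=Lx+B\nu+\bar d$. By \eqref{square} and the definition of $H$,
\begin{align*}
c+\|y\|_P^2-\|x\|_P^2&=\|\nu\|_\Psi^2+2\langle PLx,\bar d\rangle+2\langle PB\nu,\bar d\rangle+\|\bar d\|_P^2,\\
\|y\|_H^2-\|x\|_H^2&=-\|PLx\|^2+2\langle HLx,B\nu+\bar d\rangle+\|B\nu+\bar d\|_H^2 .
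\end{align*}
Add the first line to $1/g_1$ times the second, and use $2\langle PLx,\bar d\rangle\le\|PLx\|^2/g_1+g_1\|\bar d\|^2$. Bound the other cross terms by Young's inequality, using $\|x\|\le b^2$ and $\|\nu\|_\Psi\in\{0,1\}$. This gives
\[
\delta\le\tr\Phi+(1+Cg^{-1/2})\|\nu\|_\Psi^2+(g_1+Cg^{1/2})\|\bar d\|^2+Cb^4g^{-2}.
\]
The probing rule ensures $\|\nu\|_\Psi^2\le g\|\nu\|_\Omega^2/(1+1/b)$. Hence, for large $g$,
\[
\delta_t\le J(\tb_t)+\frac{h(\tb_t)}g+\Big(1-\frac1{2b}\Big)g\,\ell_t+\frac C{gb}.
\]
The right side is nonnegative, so we may sum it over all learning steps. Subtract $TJ(\ts)\ge\E\lsum J(\ts)$ and apply Lemma~\ref{lem:est}. The resulting coefficient of $\cL$ is at most $-g/(2b)+Cg/b^2+Cb^4\le-g/(4b)$.
\end{proof}

The next lemma is where $\kappa$ enters. Constants $C'$ may also depend on $\te$, $\eta$ and $U$, but not on $g$, $T$ or the corruption.

\begin{lemma}[Jensen gap]\label{lem:gap}
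We always have $J(\tb_t)-\mu_t(J)\le C\sigma_t^2$. Moreover, let $\te$ be interior to $\cS$ and $\eta>0$. There are an open neighborhood $U$ of $\te$ and a constant $C'$ such that every distribution $\mu_t$ on $\cS$ with mean $\tb_t\in U$ satisfies
\[
J(\tb_t)-\mu_t(J)\le(\kappa(\te)+\eta)\lambda_t+C'\tr M_t,\qquad h(\tb_t)\le h(\te)+\eta .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B(\tb,\te')=J(\tb)+\langle\nabla J(\tb),\te'-\tb\rangle-J(\te')$. Then $J(\tb_t)-\mu_t(J)=\mu_t(\mathcal B(\tb_t,\cdot))$ and $|\mathcal B|\le C\|\te'-\tb\|_F^2$. This proves the first claim.

Let $\Lambda$ attain \eqref{kappa} at $\te$, and fix $\eta'>0$. We claim that, for some $C'$, all $\tb$ near $\te$ and all $\te'\in\cS$,
\begin{equation}\label{breg}
\mathcal B(\tb,\te')\le\tr\big(\Delta(\Lambda+\eta'I)\Delta^\top\big)+C'\|F\|_F^2,
\end{equation}
where $(F,\Delta)$ are the coordinates of $\te'$ relative to $\tb$. If not, there are $\tb_k\to\te$ and $\te_k'\in\cS$ that violate \eqref{breg} with $C'=k$. Write $\te_k'=\tb_k+r_kE_k$ with $r_k>0$ and $\|E_k\|_F=1$. Pass to a subsequence with $r_k\to r$ and $E_k\to E$. The violation implies $k\|F_k\|_F^2\le Cr_k^2$, so $E=[-\Delta K(\te)\ \ \Delta]$ for some $\Delta\ne0$.

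By Lemma~\ref{lem:exp}, $\langle\nabla J(\te),E\rangle=0$. So $q(s)=(J(\te)-J(\te+sE))/s^2$ extends continuously to $s=0$. Taylor's formula with integral remainder gives $\mathcal B(\tb_k,\te_k')/r_k^2\to q(r)$. Hence
\[
q(r)\ge\tr(\Delta\Lambda\Delta^\top)+\eta'\|\Delta\|_F^2 .
\]
But feasibility of $\Lambda$ gives $q(s)\le\tr(\Delta\Lambda\Delta^\top)$ whenever $s>0$ and $\te+sE\in\cS$. If $r>0$, this applies at $s=r$. If $r=0$, it applies for all small $s$, since $\te$ is interior. Either way we have a contradiction.

Average \eqref{breg} under $\mu_t$ and use $\Omega_t\preceq\lambda_t\Psi_t$ to obtain
\[
J(\tb_t)-\mu_t(J)\le\lambda_t\tr\big(\Psi_t(\Lambda+\eta'I)\big)+C'\tr M_t .
\]
Take $\eta'$ small, and then $U$ small.
\end{proof}

The last lemma is a quantitative form of the one-sided bias argument of \cite{kb}.

\begin{lemma}[Time spent away from the plant]\label{lem:away}
Let $\te\in\cS$ have $A$ invertible, let $U$ be an open neighborhood of $\te$, and let $\eta>0$. For all $\ts$ in some neighborhood of $\te$ and all large $g$,
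\[
\E\lsum\one\{\tb_t\notin U\}\le3\eta T+C'g(D+b^{11}).
\]
\end{lemma}
\begin{proof}
Write $F(\tb,\te)$ for the $F$-coordinate of $\te$ relative to $\tb$. Consider the compact set $\mathcal Z=\{\tb\in\cS:F(\tb,\te)=0\}$. For $\tb\in\mathcal Z$, the gain $K(\tb)$ produces the same closed loop on $\tb$ and on $\te$. By \eqref{square}, $J(\tb)\ge J(\te)$, with equality only if $K(\tb)=K(\te)$. In that case the two models share $K$, $L$ and $P$, and \eqref{stat} gives $(\bar B-B)^\top PL=0$. Since $L$ is invertible, $\tb=\te$. So there is $\zeta>0$ with $J\ge J(\te)+\zeta$ on $\mathcal Z\setminus U$.

The function $J-J(\te)-\zeta\one_{U^c}+\zeta\eta$ is bounded, lower semicontinuous, and positive on $\mathcal Z$. It is therefore positive near $\mathcal Z$. By compactness there is $C'$ such that, on the convex hull of $\cS$,
\[
\zeta\one\{\tb\notin U\}\le J(\tb)-J(\te)+\zeta\eta+C'\big(\|F(\tb,\te)\|_F^2+\operatorname{dist}(\tb,\cS)^2\big).
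\]
By uniform continuity, we may replace $\te$ by any sufficiently close $\ts$, at the price of another $\zeta\eta$. With $F_t^\star=F(\tb_t,\ts)$, the first part of Lemma~\ref{lem:gap} then gives
\begin{equation}\label{away}
\zeta\one\{\tb_t\notin U\}\le\mu_t(J)-J(\ts)+2\zeta\eta+C'(\|F_t^\star\|_F^2+\sigma_t^2).
\end{equation}

At a learning step, $\bar d_t-d_t=F_t^\star x_t+(B^\star-\bar B_t)\nu_t$. Averaging over the sign of $\nu_t$ gives $\E\lsum\|F_t^\star x_t\|^2\le2(\cL+D)$. If $t+1$ is also a learning step, then \eqref{slow} gives $\|F_t^\star x_{t+1}\|^2\le2\|F_{t+1}^\star x_{t+1}\|^2+C\sigma_t^2$. Apply \eqref{ball} with $M=F_t^{\star\top}F_t^\star$, and then Lemmas~\ref{lem:spread} and~\ref{lem:rec}, to get
\[
\E\lsum(\|F_t^\star\|_F^2+\sigma_t^2)\le C(\cE+T/g).
\]
Now sum \eqref{away} and apply Lemma~\ref{lem:est}. For large $g$, the term $-g\cL/2$ supplied by that lemma absorbs $C'\cL$, and the terms of order $T/g$ total at most $\zeta\eta T$.
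\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(i) and (ii)}\label{app:upper}
By Lemma~\ref{lem:gap} and \eqref{spread}, each summand of $\cG$ is at most $C(\beta_t+1/g)$. Lemma~\ref{lem:rec} gives
\[
\cG\le C(\cE+T/g)-\frac g{4b}\cL\le C(D+1+T/g).
\]
Lemma~\ref{lem:master} now proves (i).

For (ii), take $U$ from Lemma~\ref{lem:gap}. By that lemma and \eqref{spread}, each summand of $\cG$ is at most
\begin{equation}\label{summand}
\frac{\kappa(\te)+h(\te)+2\eta}g+C'\Big(\beta_t+\frac1{gb}\Big)+\frac Cg\one\{\tb_t\notin U\}.
\end{equation}
For $\ts$ near $\te$ and large $g$, Lemmas~\ref{lem:rec} and~\ref{lem:away} give
\[
\cG\le(\kappa(\te)+h(\te)+C\eta)\frac Tg+C'(D+b^{11}).
\]
Insert this in Lemma~\ref{lem:master}, take $g$ so large that $C'\le b^4$, and rescale $\eta$. \qed

\section{Lower Bounds}

The adversary makes one plant impersonate another. In this appendix, matrices are evaluated at a fixed stabilizable $\te$, we write $\nu_t=u_t-Kx_t$, and $\E_0$ denotes expectation on the uncorrupted plant $\te$.

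\begin{lemma}\label{lem:imp}
Let $\alpha\to\infty$ with $\alpha=o(T)$. Consider controllers whose regret $\cR_0$ on the uncorrupted plant $\te$ is $O(\alpha)$. There are times $T'\le T$ such that, with $\Lambda_T=\alpha^{-1}\E_0\sum_{t<T'}\nu_t\nu_t^\top$, the following hold.
\begin{enumerate}
\item[(a)] $\tr(\Psi\Lambda_T)\le\cR_0/\alpha+o(1)$.
\item[(b)] $T^{-1}\E_0\sum_{t<T'}x_tx_t^\top\to\Sigma$, and the same holds for the sum over $t<T$.
\item[(c)] Every plant $\te'$, with coordinates $(F,\Delta)$ relative to $\te$, has a corruption for which
\[
D(T)=\E_0\sum_{t<T'}\|Fx_t+\Delta\nu_t\|^2,\qquad
\cR(T)\ge T\big(J(\te)-J(\te')\big)+\alpha\tr(\Psi\Lambda_T)-o(\alpha).
\]
The error term does not depend on $\te'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Riccati iteration converges geometrically, so every controller has $\E_0\sum_{t<s}c_t\ge sJ-O(1)$, uniformly in $s$. With $k=\lceil\sqrt\alpha\,\rceil$, the last $k$ steps therefore have expected cost $O(\alpha)$. So some $T'\in[T-k,T)$ has $\E_0\|x_{T'}\|^2=O(\sqrt\alpha)$. Summing \eqref{square} gives
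\begin{equation}\label{lam}
\alpha\tr(\Psi\Lambda_T)=\E_0\sum_{t<T'}c_t-T'J+\E_0\|x_{T'}\|_P^2=\E_0\sum_{t<T'}c_t-TJ+O(\sqrt\alpha).
\end{equation}
Costs are nonnegative, so (a) follows.

Next, $x_{t+1}=Lx_t+B\nu_t+w_{t+1}$ with $L$ stable. Up to $T'$, the response to $\nu$ has expected energy $O(\alpha)=o(T)$. The response to $w$ has limiting covariance $\Sigma$. The steps in $[T',T)$ contribute $O(\alpha)$. This proves (b).

For (c), use $d_t=(\te-\te')z_t$ for $t<T'$, and $d_t=0$ afterwards. Up to $T'$ the trajectory is that of the uncorrupted plant $\te$. Discard the later costs and apply \eqref{lam}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $\alpha=T/g$. For (i), it suffices to consider a subsequence along which $\cR_0/\alpha$ has a finite limit. By Lemma~\ref{lem:imp}(a), we may assume that $\Lambda_T\to\Lambda\succeq0$, with $\tr(\Psi\Lambda)$ at most that limit. Fix $\te_\Delta\in\cS$. Part (c) and \eqref{sens} give
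\[
T\big(J(\te)-J(\te_\Delta)\big)\le o(T)+g\alpha\tr(\Delta\Lambda_T\Delta^\top).
\]
Divide by $T=g\alpha$ and pass to the limit. Thus $\Lambda$ is feasible in \eqref{kappa}, and $\tr(\Psi\Lambda)\ge\kappa(\te)$.

Under the hypothesis of (ii) we have $\cR_0=O(\alpha)$, so such a $\Lambda$ exists. Apply (c) with $F=-PL/g$ and $\Delta=0$. Lemma~\ref{lem:exp} gives $T(J(\te)-J(\te'))=(2h+o(1))\alpha$, and (b) gives $gD(T)=(h+o(1))\alpha$. Hence $2h+\tr(\Psi\Lambda)\le\rho+h$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(iii)}\label{app:nominal}
Put $\te=\ts$ and $\alpha=T/g$, so that $gb^{11}=o(\alpha)$. By part (i), the algorithm has sensitivity $(1+o(1))g$, and $\cR_0=O(\alpha)$. Theorem~\ref{thm:lower} gives $\cR_0\ge(\kappa-o(1))\alpha$.

For the reverse inequality, note that the plant $\te'=[A-PL/g\ \ B]$ with the corruption $d_t=PLx_t/g$ generates the same trajectory. Its regret is $\cR_0+(2h+o(1))\alpha$ by Lemma~\ref{lem:exp}. Its corruption energy is $(h+o(1))\alpha/g$ by Lemma~\ref{lem:imp}(b). Applying Theorem~\ref{thm:upper}(ii) to this plant gives
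\[
\cR_0+2h\alpha\le(\kappa+h+\eta)\alpha+h\alpha+o(\alpha).
\]
Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Put $\Gamma=h+m\|G\|>0$.

\emph{Upper bound.} Fix $\eta>0$. By Lemma~\ref{lem:kappa}, there is a ball $\cS_{r'}$ for which $\kappa(\te)\le m\|G\|+\eta$. Let $U$ be given by Lemma~\ref{lem:gap} for that ball. Take $r$ so small that $\cS_r\subset U\cap\cS_{r'}$, and run Algorithm~\ref{alg} with $\cS=\cS_r$. By convexity, $\tb_t\in U$ always, so \eqref{summand} holds without its last term. For large $g$ and all $\ts\in\cS_r$, Lemmas~\ref{lem:rec} and~\ref{lem:master} give
\[
\cR(T)\le(\Gamma+4\eta)T/g+(g+Cb^4)\bar D+Cgb^{11}.
\]
Choose $g=\sqrt{(\Gamma+4\eta)T/\bar D}$, which tends to infinity. Since $b^{11}=o(\bar D)$, the bound is $(2+o(1))\sqrt{(\Gamma+4\eta)T\bar D}$.

\emph{Lower bound.} Fix $r$, and put $\epsilon=\sqrt{\bar D/T}$ and $\alpha=\epsilon T=\sqrt{T\bar D}$. Suppose that, along a subsequence, some controllers have worst-case regret at most $\rho\alpha$. Apply Lemma~\ref{lem:imp}, pass to a limit $\Lambda_T\to\Lambda$, and put $\lambda=\tr(\Psi\Lambda)/m$. The least eigenvalue of $\Psi^{1/2}\Lambda\Psi^{1/2}$ is at most $\lambda$. So there is $v$ with $v^\top\Psi^{-1}v=1$ and $v^\top\Lambda v\le\lambda$. Let $e$ be a top unit eigenvector of $G$.

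Take any $s>0$ with $s^2\lambda<m\|G\|/\Gamma$, and consider the two plants with coordinates
\[
F=-\epsilon PL/\sqrt\Gamma,\qquad\Delta=\pm\sqrt\epsilon\,s\,ev^\top .
\]
Both eventually lie in $\cS_r$. The cross terms cancel in the average of their two corruption energies, so by (b) and (c) this average is at most
\[
\epsilon^2T\big(h/\Gamma+s^2\lambda+o(1)\big)<\bar D .
\]
Hence one of the two corruptions respects the budget. For either plant, Lemma~\ref{lem:exp} gives
\[
J(\te)-J(\te')=\epsilon\big(2h/\sqrt\Gamma+s^2\|G\|+o(1)\big).
\]
Part (c) therefore yields $\rho\ge m\lambda+2h/\sqrt\Gamma+s^2\|G\|$. If $\lambda=0$, then $s$ is arbitrary, which is impossible. Otherwise let $s^2$ increase to $m\|G\|/(\Gamma\lambda)$. We obtain
\[
\rho\ge\frac{2h}{\sqrt\Gamma}+m\Big(\lambda+\frac{\|G\|^2}{\Gamma\lambda}\Big)\ge\frac{2h+2m\|G\|}{\sqrt\Gamma}=2\sqrt\Gamma .
\]
\qed

\end{document}
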